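# The Limits of Linear Non-Gaussian Causal Discovery with One Latent Confounder per Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear non-Gaussian acyclic models with independent latent confounders in which any two measured variables share at most one latent parent. This is the class addressed by the hybrid method FRITL. We determine how much ambiguity and how much computation remain after an exact overcomplete Independent Component Analysis (ICA). Without any faithfulness or genericity assumption, two models of the class with the same distribution differ by one simultaneous exchange of noise terms with confounders, and their latent-to-measured graphs are isomorphic. The largest number of such models on $n$ measured variables is exactly $2^{n-1}$, except that it is $3$ for $n=2$ and $9$ for $n=4$. All of them can be listed from a rational mixing matrix in time $5^n$ times a polynomial. Under the randomized Exponential Time Hypothesis, no algorithm finds one in worst-case time $2^{o(n)}$. This holds even if the model is unique in the class, the measured distribution is faithful to it, no total effect vanishes, and the causal graph is given.

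## 1. Introduction

Causal discovery from observational data must usually allow for common causes that were not measured. In linear models, non-Gaussian noise is a powerful aid (Shimizu et al., 2006). Overcomplete ICA identifies the matrix that mixes the independent sources into the measured variables. It does not say which sources are noise terms and which are confounders, so Hoyer et al. (2008) search over these assignments.

Later work narrows the search by excluding special parameter values. If no total effect vanishes, the causal order is identified and the equivalent models can be counted (Salehkaleybar et al., 2020). Stronger faithfulness conditions single out a sparsest graph (Adams et al., 2021; Yang et al., 2022). For generic parameters, Tramontano et al. (2024) characterize the identifiable effects, Schkoda et al. (2024) count the sparsest parameterizations, and Cai and Hara (2026) recover the sparsest graph from cumulants. Dai et al. (2026) characterize when two graphs generate the same *set* of distributions. These results do not describe the models behind a single, arbitrary distribution.

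Chen et al. (2021) restrict the structure instead: each pair of measured variables has at most one latent confounder. Their method, FRITL, runs the FCI algorithm (Spirtes et al., 2001), regressions with independence tests, and Triad tests (Cai et al., 2019), so that overcomplete ICA is left with a small search. The faithfulness they assume concerns conditional independence. This raises two questions. What does the one-confounder assumption itself identify? And how small can any method make the remaining search?

Neither answer follows from the known counts. A generic complete DAG with one confounder for every pair has $n!$ equivalent models when the alternatives are unrestricted. Moreover, once effects may cancel, equivalent models need not share a causal order.

Our contributions are the following.

1) We characterize equivalence under the one-confounder assumption for **all** parameter values (Theorem 2). The pattern of confounding is always identified up to isomorphism, and a simple condition makes the whole model unique (Corollary 1).

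2) We find the exact maximum number of equivalent models (Theorems 3 and 4). We also show that a whole chain of unconfounded edges can be reversible while the measured distribution is faithful to both directions.

3) We show that recovery from the exact mixing matrix takes time $2^{\Theta(n)}$ in the worst case, the lower bound assuming the randomized Exponential Time Hypothesis (Theorems 5 and 6). We know of no earlier hardness result for this step.

The closest combinatorial precedent we know for Theorem 2 is the theorem of Bouchet (1988) that locally equivalent trees are isomorphic. The inequality in Lemma 2(i) is the familiar argument for orthogonal parity checks (Massey, 1963). Anandkumar et al. (2013) use related sparsest-vector arguments for latent structure with generic coefficients. Exchanges of a noise term with a confounder appear in Hoyer et al. (2008) and Salehkaleybar et al. (2020).

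## 2. Graphical Models

### 2.1 DAG Description

The causal graph is a directed acyclic graph (DAG) on measured variables $X_1,\dots,X_n$ and latent confounders. As in the canonical models of Hoyer et al. (2008), every confounder has no parents and at least two children.

A path is *active* given a set if each collider on it is in the set or has a descendant there, and no other interior vertex is in the set. Two variables are *d-separated* given the set if no active path joins them.

### 2.2 Confounding Graph Description

The *confounding graph* is the bipartite graph obtained by deleting all edges between measured variables. An isomorphism of confounding graphs maps measured variables to measured variables and confounders to confounders.

A *confounding triangle* consists of three measured variables and three distinct confounders, one shared by each pair. It is *negative* if the product of its six edge coefficients is negative. This sign is unchanged by rescaling variables.

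## 3. Problem Definition

The data are generated by
$$\mathbf X=\mathbf B\mathbf X+\Lambda\mathbf L+\mathbf E. \tag{1}$$
The components of $\mathbf E$ and $\mathbf L$ are the *sources*, and $P$ is the law of $\mathbf X$. The first four assumptions are numbered as in Chen et al. (2021).

**A1. Markov.** Every d-separation implies the corresponding conditional independence.

**A2. Faithfulness.** If two measured variables are independent in $P$ given a set of measured variables, then they are d-separated given that set.

**A3. Linear acyclic non-Gaussian model.** Equation (1) holds on a DAG as in Section 2.1. The sources are mutually independent, non-constant and non-Gaussian.

**A4. One latent confounder.** Two measured variables have at most one common latent parent.

**A5. No cancellation.** Every variable, latent or measured, has a nonzero total effect on each of its descendants.

Assumption A1 follows from A3. Our upper bounds use only A3 and A4. Assumptions A2 and A5 appear only as extra properties of our examples.

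A *model* is a pair $(\mathbf B,\Lambda)$ whose graph is as in A3 and A4, taken up to reordering and rescaling the columns of $\Lambda$. Its *mixing matrix* is
$$\mathbf A=(\mathbf I-\mathbf B)^{-1}[\,\mathbf I\mid\Lambda\,].$$
Call a matrix *reduced* if it has full row rank, no zero column and no two proportional columns. Mixing matrices are reduced, because the columns of $[\,\mathbf I\mid\Lambda\,]$ have distinct nonempty supports.

**Definition 1 (Problem Definition).** Given a reduced matrix $\mathbf A$, determine the set $\mathcal E(\mathbf A)$ of models whose mixing matrix is $\mathbf A$ up to the order and scale of its columns.

The following classical result shows that $\mathcal E(\mathbf A)$ is exactly the set of models that can generate $P$.

**Theorem 1** (Kagan et al., 1973, Theorem 10.3.1; Eriksson and Koivunen, 2004). *Let $\mathbf A$ and $\mathbf A'$ be reduced, and let each of $\mathbf S,\mathbf S'$ have independent, non-constant, non-Gaussian components. If $\mathbf{AS}$ and $\mathbf A'\mathbf S'$ have the same law, then $\mathbf A$ and $\mathbf A'$ agree up to the order and scale of their columns.*

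## 4. The Limits of Causal Discovery with One Confounder per Pair

We proceed in five steps. Step I turns models into bases of a matrix. Steps II and III characterize and count these bases. Step IV constructs matching examples, and Step V treats the running time.

### 4.1 Step I: Representing Models Using Bases

Let $\Omega$ index the columns of a reduced matrix $\mathbf A$. We identify a linear combination of sources with its coefficient vector in $\mathbb R^\Omega$.

A *basis* is a set $D\subseteq\Omega$ of $n$ linearly independent columns. Its *rows* $r_j$, $j\in D$, are the rows of $\mathbf A_D^{-1}\mathbf A$. Thus $r_j$ is the vector in the row space of $\mathbf A$ that equals $1$ at $j$ and $0$ on $D\setminus\{j\}$. Write $R_j$ for its support and $d_j=|R_j|$ for its *weight*. Since $\mathbf A$ is reduced, each $x\notin D$ lies in at least two of the sets $R_j$.

**Definition 2.** A basis $D$ is *admissible* if $|R_i\cap R_j|\le1$ for all $i\ne j$.

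**Lemma 1.** *The noise columns of a model in $\mathcal E(\mathbf A)$ form an admissible basis, and this basis determines the model. Conversely, suppose the rows of an admissible basis are, up to order and scale, the rows of $(\mathbf I-\mathbf B)\mathbf A$ for an acyclic $\mathbf B$. Then the basis comes from a model.*

*Proof.* Row $v$ of $(\mathbf I-\mathbf B)\mathbf A$ is the residual $X_v-\sum_u b_{vu}X_u$. It involves the noise term of $X_v$ and no other noise term, so it is a multiple of the corresponding $r_j$. The set $R_j\setminus\{j\}$ lists the latent parents of $X_v$. Hence A4 is admissibility, and the same reading gives the converse.

The matrix $\mathbf A_D^{-1}$ equals $\mathbf I-\mathbf B$ up to the order and scale of its rows. Only one row order gives a nonzero diagonal, since a second would produce a directed cycle. The unit diagonal then fixes the scales. So $D$ determines $\mathbf B$, and $(\mathbf I-\mathbf B)\mathbf A$ determines $\Lambda$. ∎

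### 4.2 Step II: Characterizing Equivalence Using Support Sizes

We first show that combining admissible rows cannot lower their weight.

**Lemma 2.** *Let $D$ be admissible. Let $w$ be in the row space, with support $W$, and let $T=D\cap W$ and $k\in T$.*

(i) *$|W|\ge d_k$.*

(ii) *If $|W|=d_k$, then $W\setminus R_k=T\setminus\{k\}$. Moreover, each $R_j$ with $j\in T\setminus\{k\}$ meets $R_k$, and the intersection points are distinct and form the set $R_k\setminus W$.*

(iii) *If $|W|=d_k=d_i$ for distinct $i,k\in T$, then $W=T$.*

*Proof.* We have $w=\sum_{j\in T}w(j)r_j$. The set $W\setminus R_k$ contains $T\setminus\{k\}$. The set $R_k\setminus W$ is contained in $\bigcup_{j\in T\setminus\{k\}}(R_j\cap R_k)$, which has at most $|T|-1$ elements. This proves (i). Equality forces both sets to have exactly $|T|-1$ elements, which proves (ii).

In (iii), a point of $W\setminus T$ would lie in both $R_k$ and $R_i$ by (ii). But (ii) also says that $w$ vanishes on $R_i\cap R_k$. ∎

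**Definition 3.** An *exchange* of an admissible basis $D$ is a set $U\subseteq D$ with an injection $\pi:U\to\Omega\setminus D$ such that $\pi j\in R_j$ for all $j\in U$, and
$$\sum_{j\in N_k}\frac{r_k(\pi j)}{r_j(\pi j)}\,r_j(x)=0\qquad\text{for all }k\in D,\ x\notin D\cup R_k. \tag{2}$$
Here $N_k=\{j\in U\setminus\{k\}:\pi j\in R_k\}$. We write $\tau$ for the permutation of $\Omega$ that swaps $j$ with $\pi j$ for each $j\in U$ and fixes everything else.

In causal terms, each noise term in $U$ trades places with a latent parent of its variable. Equation (2) says that all the new confounding this would create cancels.

**Theorem 2.** *Let $D$ be admissible. The admissible bases are exactly the sets $\tau(D)$ given by exchanges of $D$, and the row of $\tau(D)$ indexed by $\tau(k)$ has support $\tau(R_k)$. Moreover, each admissible basis is given by an exchange with the following property:*
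$$j\in N_k\ \Rightarrow\ d_j\le d_k,\quad\text{with equality only if }k\notin U\text{ and }R_k=\{k\}\cup\pi(N_k). \tag{3}$$

*Proof.* Given an exchange, put
$$w_k=r_k-\sum_{j\in N_k}\frac{r_k(\pi j)}{r_j(\pi j)}\,r_j. \tag{4}$$
For $j\in N_k$, the only common point of $R_j$ and $R_k$ is $\pi j$. Together with (2), this shows that $w_k$ has support
$$(R_k\setminus\pi(N_k))\cup N_k=\tau(R_k). \tag{5}$$
For the equality, note that if $k\in U$ then both $k$ and $\pi k$ lie in $R_k$. This support meets $\tau(D)$ exactly in $\tau(k)$. Hence $\tau(D)$ is a basis whose rows are multiples of the $w_k$, and it is admissible.

Conversely, let $D'$ be admissible with rows $r'_a$, and put $U=D\setminus D'$.

1\. *Matching the rows.* The change-of-basis matrix $(r'_a(k))_{a\in D',k\in D}$ is invertible. So there is a bijection $\pi:D\to D'$ with $r'_{\pi k}(k)\ne0$ for all $k$, and it necessarily fixes $D\cap D'$. Let $W_k$ be the support of $r'_{\pi k}$. Lemma 2(i) gives $|W_k|\ge d_k$, so the total weight of $D'$ is at least that of $D$. By symmetry the totals agree. Hence $|W_k|=d_k$ for every $k$.

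2\. *Comparing the supports.* Put $T_k=(D\cap W_k)\setminus\{k\}$. Since $r'_{\pi k}$ vanishes on $D'\setminus\{\pi k\}$, we have $T_k\subseteq U$. Lemma 2(ii) gives $W_k\setminus R_k=T_k$. As $\pi k\in W_k\setminus T_k$, it follows that $\pi k\in R_k$.

Define $N_k$ as in Definition 3, so that $D'\cap R_k=\{\pi k\}\cup\pi(N_k)$. Lemma 2(ii), applied to the basis $D'$ and the vector $r_k$, gives $R_k\setminus W_k=\pi(N_k)$. The two applications of the lemma also give bijections
$$\alpha:T_k\to N_k\ \text{ with }\ \pi(\alpha j)\in R_j,\qquad \beta:N_k\to T_k\ \text{ with }\ \beta j\in W_j.$$

3\. *Proving (3).* Let $j\in N_k$. Lemma 2(i), applied to $D'$, the vector $r_k$ and the index $\pi j$, gives $d_j\le d_k$. If equality holds, Lemma 2(iii) gives $R_k=\{\pi k\}\cup\pi(N_k)\subseteq D'$. Then $k\in D'$, so $k\notin U$ and $\pi k=k$.

4\. *Showing that $T_k=N_k$.* If $j\in T_k$ and $\alpha j\ne j$, then $\alpha j\in N_j$ and $j\in U$. So $d_{\alpha j}<d_j$ by (3). Also $d_{\beta j}\le d_j$ for $j\in N_k$, by Lemma 2(i). Therefore
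$$\sum_{j\in N_k}d_j\le\sum_{j\in T_k}d_j\le\sum_{j\in N_k}d_j,$$
and the first inequality is strict unless $\alpha$ is the identity. Hence $T_k=N_k$, and $W_k$ is the set (5).

5\. *Finding the coefficients.* The vector $r'_{\pi k}$ is a combination of $r_k$ and the $r_j$ with $j\in N_k$. It vanishes at each such $\pi j$, where only $r_k$ and $r_j$ contribute. So it is a multiple of (4). Its vanishing outside $D\cup R_k$ is (2). ∎

**Corollary 1.** *Under A3 and A4, the following hold for all parameter values.*

(i) *Models with the same distribution have isomorphic confounding graphs.*

(ii) *Suppose no measured variable has exactly one latent parent and no confounding triangle is negative. Then no other model has the same distribution.*

*Proof.* For (i), the map $\tau$ is an isomorphism.

For (ii), take an exchange and suppose $j\in U$. The confounder $\pi j$ lies in a second support $R_k$, so $j\in N_k$. By hypothesis $R_j$ contains a second confounder $x$, and $x\notin R_k$ by admissibility. The $j$-th term of (2) is nonzero, so some other term, say the $i$-th, has the opposite sign. Then $i,j,k$ and the confounders $x,\pi i,\pi j$ form a negative triangle. Hence $U=\emptyset$, and Lemma 1 finishes the proof. ∎

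The triangle condition holds, for example, whenever $\Lambda$ is nonnegative. No condition is placed on $\mathbf B$ beyond acyclicity.

### 4.3 Step III: Counting Models Using Exchanges

Fix an admissible basis $D$. Each noise term may have many confounders to trade with, but the next lemma shows that the choice is forced.

**Lemma 3.** *An admissible basis $D'$ is determined by $D\setminus D'$.*

*Proof.* Suppose $(U,\pi)$ and $(U,\pi')$ are different exchanges satisfying (3). Choose $j\in U$ of largest weight with $\pi j\ne\pi'j$, and put $x=\pi'j$. Choose $k\ne j$ with $\pi j\in R_k$. Both $x$ and $\pi j$ lie in $R_j$, so $x\notin R_k$. Equation (2) for the two exchanges gives
$$\sum_{i\in U\setminus\{k\}}\frac{r_k(\pi i)}{r_i(\pi i)}r_i(x)=0=\sum_{i\in U\setminus\{k\}}\frac{r_k(\pi' i)}{r_i(\pi' i)}r_i(x).$$
If $i\in U\setminus\{j\}$ and $r_i(x)\ne0$, then (3) for $\pi'$ gives $d_i>d_j$, so $\pi i=\pi'i$. Thus all terms with $i\ne j$ agree. The $j$-th term is nonzero on the left and zero on the right, a contradiction. ∎

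This leaves at most $2^n$ bases. To gain the last factor of two, we rule out complementary sets. The confounding graph of $D$ joins each $j\in D$ to the points of $R_j\setminus\{j\}$.

**Lemma 4.** *Suppose $n\ge3$ and the confounding graph of $D$ is connected. Then there are no admissible $D',D''$ such that $D\setminus D'$ and $D\setminus D''$ are complementary subsets of $D$.*

*Proof.* Suppose there are. Color each $j\in D$ by the subset that contains it, and let $m(j)\in R_j$ be its partner in the corresponding exchange. The map $m$ is injective on each color.

Call $k$ *saturated* if every point of $R_k\setminus\{k\}$ is $m(i)$ for some $i$ of the other color. Whenever $j\ne k$ and $m(j)\in R_k$, we have two facts.

(F1) $d_j\le d_k$. If equality holds, the colors differ and $k$ is saturated. This is (3).

(F2) Each $x\in R_j\setminus\{j,m(j)\}$ lies in $R_i$ for some $i\ne j$ of the color of $j$ with $m(i)\in R_k$. This follows from (2), because $x\notin R_k$.

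A saturated $k$ has a *twin* $t$ of the other color with $m(t)=m(k)$. By (F1) in both directions, $d_t=d_k$ and $t$ is saturated.

All weights are at least $2$. If all equal $2$, connectivity leaves a single confounder, so $m$ is constant and $n\le2$. Hence the largest weight is at least $3$. If $j$ has this weight, then any $k\ne j$ with $m(j)\in R_k$ has it too and is saturated, by (F1).

We may therefore choose a saturated $k$ of least weight subject to $d_k\ge3$. Let $j$ be its twin, and put
$$Q_k=\{i\ne j\text{ of the color of }j:\ m(i)\in R_k\},\qquad Q_j=\{u\ne k\text{ of the color of }k:\ m(u)\in R_j\}.$$
Both sets are nonempty by saturation. Choose $i$ of largest weight in their union. By symmetry assume $i\in Q_k$. Then $m(i)\in R_k\setminus\{k,m(k)\}$, and so $m(i)\notin R_j$.

Since $m(k)\in R_j$, (F2) gives $u\in Q_j$ with $m(i)\in R_u$. By (F1) and the choice of $i$, we have $d_u=d_i$ and $u$ is saturated. The set $R_u$ contains the distinct points $u$, $m(u)$ and $m(i)$, so $d_u\ge3$.

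Let $t$ be the twin of $u$. It has the color of $j$, and $m(t)=m(u)\in R_j$. Also $t\ne j$, because $m(u)\ne m(k)=m(j)$. Now (F1) gives $d_u=d_t<d_j=d_k$, contradicting the choice of $k$. ∎

Put $\mu(2)=3$, $\mu(4)=9$, and $\mu(n)=2^{n-1}$ for all other $n\ge1$.

**Theorem 3.** *A reduced matrix with $n$ rows has at most $\mu(n)$ admissible bases. Hence at most $\mu(n)$ models satisfying A3 and A4 share a distribution.*

*Proof.* Fix an admissible basis, if there is one. The components of its confounding graph split the row space into a direct sum on disjoint sets of columns. The number of admissible bases is therefore a product over components.

A component with $q\ge3$ rows contributes at most $2^{q-1}$, by Lemmas 3 and 4. A component with one row contributes $1$. A component with two rows has three columns and contributes at most $3$.

So each factor is at most $\frac12\,2^q$, except that it may be $\frac34\,2^q$ when $q=2$. Since $(3/4)^3<1/2$, the product can exceed $2^{n-1}$ only when there are one or two components, all with two rows. ∎

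### 4.4 Step IV: Constructing Faithful Examples Using Uniform Noise

In our examples all sources are uniform on $[-\frac12,\frac12]$, as in the simulations of Chen et al. (2021). This lets us verify A2 from the shape of the support. For a set $J$ of measured variables, let $\mathbf A^J$ consist of the corresponding rows. Let $e_v$ be the coordinate vectors of $\mathbb R^J$, with $e_v=0$ for $v\notin J$.

**Lemma 5.** *Let the sources be uniform, and let $u,v\in J$ be distinct. If $X_u$ and $X_v$ are independent given the other variables in $J$, then $\mathbb R^J=V_1\oplus V_2$, where $e_u$ and $e_v$ lie in different summands and every column of $\mathbf A^J$ lies in $V_1\cup V_2$.*

*Proof.* Consider the matroid of the columns of $\mathbf A^J$ together with $e_u$ and $e_v$. If $e_u$ and $e_v$ lie in different components, take the span of the component of $e_u$ and the span of the rest.

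Otherwise they lie in a common cocircuit, as any two elements of one component do (Oxley, 2011, Chapter 4). So some hyperplane spanned by columns of $\mathbf A^J$ contains neither. Its normal $h$ has $h_uh_v\ne0$.

The support of $\mathbf X_J$ is the image of a cube under $\mathbf A^J$. This polytope has a facet with normal $h$. The density $f$ is positive in its interior and zero outside it. Conditional independence implies
$$f(a,b,z)f(a',b',z)=f(a,b',z)f(a',b,z)$$
almost everywhere, where the first two arguments correspond to $u$ and $v$. Since $h_uh_v\ne0$, near a relative interior point of the facet there is an open set of such rectangles with three corners inside the polytope and one outside. For these, exactly one side of the identity is zero, a contradiction. ∎

We use two rules about such a splitting, in which either summand may be named $V_1$.

(R1) If $0\ne a\in V_1$ and both $b$ and $a+b$ lie in $V_1\cup V_2$, then $b\in V_1$.

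(R2) If vectors in $V_1\cup V_2$ have disjoint supports and their sum is in $V_1$, then each is in $V_1$.

Both follow from $V_1\cap V_2=\{0\}$. In (R2), the vectors outside $V_1$ would have to sum to zero.

**Theorem 4.**

(i) *For every $n$, one distribution is generated by $\mu(n)$ models with distinct graphs on the measured variables, each satisfying A1–A4.*

(ii) *For every $n\ge4$, one distribution is generated by two models satisfying A1–A4 whose graphs on the measured variables are $X_1\to\cdots\to X_n$ and $X_n\to\cdots\to X_1$. For $2\le j\le n-2$, the variables $X_j$ and $X_{j+1}$ share no latent parent in either model.*

*Proof.* (i) Let $X_j=E_j+L_j$ for $j<n$, and $X_n=E_n+\sum_{j<n}L_j$. For every $U\subseteq\{1,\dots,n-1\}$,
$$X_n=\sum_{j\in U}X_j-\sum_{j\in U}E_j+\sum_{j<n,\ j\notin U}L_j+E_n.$$
Reading $L_j$ as the noise term of $X_j$ for $j\in U$ gives a model with edges $X_j\to X_n$ exactly for $j\in U$.

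To check A2, let $J$ be the set of variables in a conditional independence. If $n\notin J$, the d-separation holds, because every path passes through the collider $X_n$. If $n\in J$, take the splitting of Lemma 5 with the column $e_n$ in $V_1$. The columns $e_j$ and $e_j+e_n$ force $e_j\in V_1$ by (R1). So $V_2=\{0\}$, a contradiction.

For $n=2$, symmetry supplies a third model, with $X_2\to X_1$. Two independent copies give nine models for $n=4$.

(ii) Take sources $S_0$ and $F_i,G_i$ for $1\le i<n$, and let
$$X_j=S_0+\sum_{i<j}F_i+\sum_{i\ge j}G_i.$$
Then both of the following systems hold:
$$X_1=S_0+\sum_iG_i,\qquad X_{j+1}=X_j+F_j-G_j;$$
$$X_n=S_0+\sum_iF_i,\qquad X_j=X_{j+1}+G_j-F_j.$$
In the first, the confounders are the $G_j$, with children $X_1$ and $X_{j+1}$. In the second, they are the $F_j$, with children $X_n$ and $X_j$. Both satisfy A3 and A4.

For any $J$, the columns of $F_i$ and $G_i$ have disjoint supports and sum to the column of $S_0$. By (R2), all columns lie in one summand of any splitting, so the other summand is zero. By Lemma 5 there is no conditional independence between measured variables, and A2 holds for both graphs. ∎

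### 4.5 Step V: Determining the Cost of Recovery

Assumption A4 allows $\Theta(n^2)$ sources, so trying every set of $n$ columns can take time $2^{\Theta(n\log n)}$. Theorem 3 gives a faster method.

In a family of vectors, a coordinate is *private* to one vector if that vector alone is nonzero there. Let $a_v$ be row $v$ of $\mathbf A$. A *partial solution* on $J$ is a family $(w_v)_{v\in J}$ with three properties:

- For some ordering of $J$, each $w_v-a_v$ is a combination of the earlier rows $a_u$.
- Any two supports share at most one coordinate.
- Each vector has a private coordinate.

By Lemma 1, the partial solutions on all $n$ variables correspond to the models in $\mathcal E(\mathbf A)$.

> **Algorithm 1.**
> **Input:** a reduced rational matrix $\mathbf A$. **Output:** $\mathcal E(\mathbf A)$.
>
> Store the empty family for $J=\emptyset$. Take the sets $J$ in order of size. For each family stored for $J$ and each $v\notin J$:
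> 1. For each $u\in J$, take the first two private coordinates $x$ of $w_u$, or its only one. The ratios $a_v(x)/w_u(x)$ are the candidates for $c_u$.
> 2. For each choice of candidates, add $w_v=a_v-\sum_{u\in J}c_uw_u$ to the family.
> 3. If the result is a partial solution, store it for $J\cup\{v\}$, discarding duplicates.

**Theorem 5.** *Algorithm 1 lists $\mathcal E(\mathbf A)$ in time $5^n$ times a polynomial in the input size.*

*Proof.* Deleting the last vector $w_v$ of a partial solution leaves a partial solution, say on $J$. Fix $u\in J$ and consider the private coordinates of $w_u$ in this smaller family. The vector $w_v$ vanishes on at least one of them and is nonzero on at most one. Hence it vanishes on a coordinate $x$ examined in line 1. There $w_v(x)=a_v(x)-c_uw_u(x)$, so $c_u$ is a candidate. By induction every partial solution is found.

Delete the zero columns of $\mathbf A^J$ and keep one column from each proportionality class. Distinct partial solutions on $J$ give distinct models of this reduced matrix. So there are at most $2^{|J|}$ of them, by Theorem 3. Each is obtained by inverting a submatrix of $\mathbf A$ and normalizing, so it has polynomial bit size. The number of extensions tried is at most $n\sum_J4^{|J|}=n5^n$. ∎

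For the lower bound we use the randomized Exponential Time Hypothesis (rETH). It states that for some $\delta>0$, no randomized algorithm solves 3-SAT on $q$ variables in time $O(2^{\delta q})$.

We need two known facts about deciding the satisfiability of 3-CNF formulas that have at most one satisfying assignment.

- A randomized polynomial-time algorithm would give $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- A randomized algorithm with time $2^{o(\ell)}$, where $\ell$ counts variables and clauses, would refute rETH. This is the result of Calabro et al. (2008) combined with the sparsification lemma of Impagliazzo et al. (2001).

For a family $\mathcal C$ of subsets of $\{1,\dots,p\}$, a *solution* is a vector $x\in\{0,1\}^p$ with $\sum_{j\in c}x_j=1$ for all $c\in\mathcal C$. Call the family *good* if:

- its sets have between two and five elements;
- any two sets share at most one element;
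- no element forms a two-element set with every other element.

**Lemma 6.** *In polynomial time, a 3-CNF formula can either be decided or be transformed into a good family of size $O(\ell)$ whose solutions correspond bijectively to the satisfying assignments.*

*Proof.* Remove tautologies and propagate unit clauses. If this does not decide the formula, every remaining clause has two or three distinct variables.

Introduce an element for each literal and a set $\{z,\bar z\}$ for each variable. For each clause, introduce an element for each satisfying assignment $\sigma$ of its variables. For each literal $z$ on these variables, add the set consisting of $\bar z$ and all $\sigma$ that make $z$ true. A solution must choose a truth assignment and, for each clause, exactly the $\sigma$ that agrees with it. This gives the bijection. All sets have between two and five elements.

Now replace each occurrence of an element $g$ in a set $c$ by a new copy $g_c$. Add a new element $g'_c$ and the sets $\{g,g'_c\}$ and $\{g'_c,g_c\}$. The new values are forced, and the copy takes the value of $g$. Any two sets now share at most one element. Finally, the only sets containing $g'_c$ cover $\{g,g'_c,g_c\}$. These triples are disjoint for different $g$, which gives the third condition. ∎

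Given a good family, take sources $F_j,G_j$ for $j\le p$, sources $M_c$ for $c\in\mathcal C$, and a source $E_Y$. Define
$$\rho_j=F_j+G_j+\sum_{c\ni j}M_c,\qquad y=E_Y+\sum_jG_j+\sum_cM_c. \tag{6}$$
The columns of the matrix with these $p+1$ rows have distinct supports, and the matrix is reduced.

**Lemma 7.** *The admissible bases of (6) correspond bijectively to the solutions $x$. Up to scale, the rows of the basis for $x$ are $\rho_1,\dots,\rho_p$ and $y_x=y-\sum_jx_j\rho_j$.*

*Proof.* A vector $\gamma y+\sum_j\beta_j\rho_j$ has entry $\gamma$ at $E_Y$ and entries $(\beta_j,\beta_j+\gamma)$ at $(F_j,G_j)$. Call it *long* if $\gamma\ne0$. A long vector involves $E_Y$ and, for every $j$, at least one of $F_j,G_j$.

An admissible basis has a long row. A row that is not long shares a coordinate with it for each $j$ with $\beta_j\ne0$. So that row is a multiple of a single $\rho_j$.

Two long rows share $E_Y$, so they share no $F_j$ or $G_j$. Hence there are at most two. If there are two, together they cover all $F_j$ and $G_j$. The other rows are then the $\rho_j$ with $j\ne j_0$, for some $j_0$, and each needs a private coordinate $M_c$. This forces $c=\{j,j_0\}$ for every $j\ne j_0$, which a good family excludes.

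So the rows are all the $\rho_j$ and one vector $y_x$ with $x\in\mathbb R^p$. Its entries at $(F_j,G_j)$ are $(-x_j,1-x_j)$. Admissibility forces $x_j\in\{0,1\}$. The vector $y_x$ then already shares one coordinate with each $\rho_j$, so its entry $1-\sum_{j\in c}x_j$ at each $M_c$ must vanish.

Conversely, if $x$ is a solution, these rows pairwise share at most one coordinate. Their private coordinates are $E_Y$, the $F_j$ with $x_j=0$, and the $G_j$ with $x_j=1$. ∎

**Theorem 6.** *Deciding whether $\mathcal E(\mathbf A)\ne\emptyset$ for a reduced rational matrix is NP-complete.*

*Moreover, suppose it is promised that $\mathbf A$ has integer entries of absolute value at most $11$, that $\mathcal E(\mathbf A)$ has exactly one member, and that this model satisfies A1–A4 with uniform sources. None of the following tasks has a randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$, or a randomized $2^{o(n)}$-time algorithm unless rETH fails:*

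(a) *finding a causal order;*

(b) *finding the graph, given a causal order and the further promise A5;*

(c) *finding $\mathbf B$, given the whole graph with unlabeled confounders and the further promise A5.*

*Proof.* Start from a good family and the vectors (6).

1\. *Construction for (b) and (c).* Let $s=0$ for (b) and $s=1$ for (c). With one more source $E_Z$, measure
$$X_j=\rho_j,\qquad Z=\sum_jX_j+E_Z,\qquad Y=Z+s\sum_jX_j+y.$$
The row space is the direct sum of that of (6) and the coordinate $E_Z$. By Lemmas 1 and 7, there is exactly one model for each solution $x$, and there are no others. In that model
$$Y=Z+\sum_j(s+x_j)X_j+y_x.$$
The order $X_1,\dots,X_p,Z,Y$ is always causal. For $s=0$, the edge $X_j\to Y$ is present exactly when $x_j=1$. For $s=1$, the graph does not depend on $x$, and that edge has coefficient $1+x_j$.

Every source has a positive mixing coefficient on each variable it can reach, so A5 holds. The largest coefficient is at most $2\cdot5+1=11$. With Lemma 6, this construction proves NP-hardness. Membership in NP follows by guessing the basis and its row order.

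2\. *Construction for (a).* Measure $X_j=\rho_j$ for $j\ge2$, together with $Y_0=y$ and $Y_1=y-\rho_1$. The row space is that of (6). Again there is exactly one model for each solution $x$, namely
$$Y_{x_1}=\sum_{j\ge2}x_jX_j+y_x,\qquad Y_{1-x_1}=Y_{x_1}+(2x_1-1)\rho_1.$$
The direction of the edge between $Y_0$ and $Y_1$ reveals $x_1$. Letting each element play the role of $1$ reveals all of $x$.

3\. *Verifying A2.* Let $K$ be $\{Z,Y\}$ or $\{Y_0,Y_1\}$, according to the construction. Suppose a conditional independence involves the set $J$, and take the splitting of Lemma 5. We first show that $J\cap K=\emptyset$.

- In construction 1 with $Y\in J$, the columns include $e_Y$, $a=e_Z+e_Y$, $f_j=e_j+a+se_Y$ and $f_j+e_Y$. Let $e_Y\in V_1$. Then $f_j\in V_1$ by (R1). The space $V_2$ contains a nonzero coordinate vector. It is not $e_Z$, by (R1). If it is $e_j$, then the column $a=(f_j-se_Y)-e_j$ has nonzero $V_2$-part, so $a=-e_j$, which is false.
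- In construction 1 with $Z\in J$ and $Y\notin J$, the columns include $e_Z$ and all $e_j+e_Z$. Let $e_Z\in V_1$. By (R1), $V_2$ contains no nonzero coordinate vector, a contradiction.
- In construction 2 with $J\cap K\ne\emptyset$, let the column $a=e_{Y_0}+e_{Y_1}$ lie in $V_1$. The vectors $e_{Y_0}$, $-e_{Y_1}$, $e_j$ and $e_j+a$ are also columns. Rules (R1) and (R2) give $V_2=\{0\}$, a contradiction.

So $J$ consists of variables $X_j$. The columns then include each $e_j$ and each $\sum_{j\in c}e_j$. By (R2), members of $J$ with a common parent $M_c$ have their coordinate vectors in the same summand.

Suppose an active path joined the two conditionally independent variables. The set $K$ is closed under descendants and disjoint from $J$. A path that enters $K$ has a collider there and is not active. So the path alternates between confounders $M_c$ and variables $X_j$. Its interior $X_j$ are colliders, and so they belong to $J$. The coordinate vectors of its endpoints then lie in the same summand, contrary to Lemma 5. This proves A2.

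4\. *Conclusion.* Given a formula with at most one satisfying assignment, apply Lemma 6 and the relevant construction, so that $n=O(\ell)$. Run the supposed algorithm for its allotted time, read off $x$, and accept if $x$ is a solution. If the formula is satisfiable, all promises hold and a successful run finds the solution. Otherwise we never accept. The two facts stated before Lemma 6 finish the proof. ∎

## 5. Discussion

**What no hybrid method can identify.** Theorem 3 of Chen et al. (2021) states that, under A1–A3, their second stage resolves every pair that FCI leaves undirected and that shares no latent parent. In Theorem 4(ii), FCI leaves every pair undirected, and $n-3$ unconfounded edges cannot be oriented by any method. So that statement fails when faithfulness refers to the measured variables. The example violates A5, as it must, because A5 identifies the causal order (Salehkaleybar et al., 2020).

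**What no hybrid method can compute.** Theorem 6 holds even if all the statistical operations of FRITL are exact and free. Covariances are computable from $\mathbf A$. By the Darmois–Skitovich theorem, two linear combinations are independent exactly when their supports are disjoint, which answers every residual and Triad test. In the hard instances, part 3 of the proof together with A1 reduces each conditional independence query to a connectivity test in $\mathcal C$. The bound is a worst-case one, and it does not exclude fast methods for typical coefficients.

**Many confounders do not ensure uniqueness.** The triangle condition in Corollary 1 cannot be replaced by lower bounds on the numbers of latent parents and children. Fix $1\le a<q$. For $K=\{t_0<t_1<\cdots\}\subseteq\{1,\dots,q\}$, write $(\partial L)_K=\sum_i(-1)^iL_{K\setminus\{t_i\}}$. Let
$$X_K=E_K+L_K+(\partial L)_K\quad(|K|=a),\qquad X_K=E_K+(\partial L)_K\quad(|K|=a+1).$$
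Assumption A4 holds, every measured variable has $a+1$ latent parents, and every confounder has $q-a+1$ children. Since $\partial\partial=0$, for $|K|=a+1$ we also have
$$X_K=(\partial X)_K+E_K-(\partial E)_K.$$
This is a second model, in which $L_K$ is the noise term of $X_K$ for $|K|=a$.

**One confounder per pair is the exact limit for Corollary 1(i).** A swap of the kind shown by Schkoda et al. (2024) demonstrates this. Let $X_1=E_1+L_1+L_2$, $X_2=E_2+L_1$ and $X_3=E_3+L_2$. Then also $X_3=X_1+E_3-E_1-L_1$. The second description has at most two confounders per pair. Its confounders have two and three children, whereas both original confounders have two.

## 6. Conclusions

In linear non-Gaussian acyclic models, the one-confounder assumption determines the confounding graph up to isomorphism at every parameter value. It leaves at most $2^{n-1}$ models, apart from the exceptions $n=2$ and $n=4$, and faithfulness of the measured distribution does not lower this number. The remaining search can be done in single-exponential time. Under rETH it cannot be done in subexponential time, even when the model is unique. The best base of the exponential remains open.
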